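# Nash equilibrium seeking under restricted monotonicity: Interchangeability and speed limits of the preconditioned proximal-point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned proximal-point algorithm for convex games over connected undirected networks, with any stepsize that makes the augmented operator restricted monotone. We count the iterations needed to come within distance $\varepsilon$ of the solution set, from the worst initial point within unit distance. For every such game, either the equilibrium set is a Cartesian product, or this number is $\Omega(1/\varepsilon)$. Conversely, every nonempty compact convex set is the equilibrium set of such a game with complexity $O(1/\varepsilon^2)$. We determine the best possible order for convex bodies with $C^{1,1}$ boundary and for compact convex sets with an oblique face; every exponent between $1$ and $2$ occurs. Finally, for real-valued costs, full monotonicity of the augmented operator forces a product equilibrium set and excludes discontinuous coupling.

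## I. Introduction

In Nash equilibrium (NE) seeking under partial decision information, the agents cannot observe all the strategies that enter their costs, and replace them with estimates mixed over a network [2], [3]. Convergence is often proved through an *augmented operator*, which adds a consensus term to the game mapping evaluated on the estimates. For strongly monotone Lipschitz games and small stepsizes, this operator is restricted strongly monotone [4], [5]. The preconditioned proximal-point (PPP) algorithm then converges linearly [6], [7].

Bianchi and Grammatico [1] showed that, for continuous costs, restricted *mere* monotonicity of the augmented operator is enough for PPP to converge. This condition, called C4 in [1], allows for nonsmooth costs and multiple equilibria. It relaxes the maximal monotonicity condition C3 used in [8]. Two of the questions left open in [1] are whether linear rates are available without restricted strong monotonicity, and whether C3 can hold when the coupling between the agents is discontinuous.

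Other works weaken strong monotonicity by changing the method. Exact convergence is obtained in [9] for hypomonotone games with an inverse Lipschitz mapping, where the equilibrium is unique. For monotone games, gap functions are shown to decay almost as $k^{-1/2}$ over networks [10], and as $o(1/k)$ under full information and a linearization condition [11]. For proximal-point and related iterations, the standard route to fast rates with multiple solutions is an error bound [12]–[14]. It is also well known that *some* problems are slow, because their costs are flat near the solutions.

We show that C4 *forces* such flatness, unless the equilibria are interchangeable in the sense of Nash [15]. Our lower bounds thus apply to each game in the class. We know of no earlier bounds of this type. The contributions are as follows:

- Under C4, if the equilibrium set is not a Cartesian product, PPP needs at least $\eta/(2\varepsilon)$ iterations to reach a small accuracy $\varepsilon$ from the worst nearby initial point. The constant $\eta$ depends only on the equilibrium set. In particular, C4 and a linear error bound can hold together only if the equilibria are interchangeable (§IV).
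- We realize every nonempty compact convex set as the equilibrium set of a game satisfying C4. For $C^{1,1}$ bodies and for sets with an oblique face, we prove matching upper and lower bounds (§V). With two scalar agents, a square with sides parallel to the axes admits a linear rate. The best order is $1/\varepsilon$ for a disc, and $1/\varepsilon^2$ for the square rotated by $45^\circ$.
- Under C3, the equilibria are always interchangeable, and real-valued costs are locally Lipschitz up to a term that the agent cannot influence. For such costs, this answers the second question in the negative (§VI).

All proofs are collected in the Appendix.

## II. Preliminaries

*1) Notation.* $B(x,r)$ is a closed Euclidean ball, and $\|x\|_P^2=x^\top Px$. For a closed convex set $S\subseteq\mathbb R^n$, $\partial S$ is its boundary in $\mathbb R^n$, $\mathrm N_S$ its normal cone and $\mathrm{proj}_S$ the projection. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the accuracy, the iteration or the points considered.

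*2) Operators [16].* An operator $\mathcal F$ is *restricted monotone* with respect to a set $\Sigma$ if $\langle u-u^\star,x-x^\star\rangle\ge0$ whenever $u\in\mathcal F(x)$, $u^\star\in\mathcal F(x^\star)$ and $x^\star\in\Sigma$. It is *metrically subregular* at a zero $x^\star$ if $\mathrm{dist}(x,\mathrm{zer}\,\mathcal F)\le C\,\mathrm{dist}(0,\mathcal F(x))$ for all $x$ near $x^\star$. This holds at every zero if the graph of $\mathcal F$ is a finite union of polyhedra [17].

## III. Mathematical setup

### A. The game

There are $N\ge2$ agents. Agent $i$ minimizes $f_i(x_i,x_{-i})$ over $x_i\in X_i\subseteq\mathbb R^{n_i}$. Let $X=\prod_iX_i\subseteq\mathbb R^n$, and let $S$ be the set of Nash equilibria.

**Assumption 1 (Convexity and existence).** Each $X_i$ is closed and convex, each $f_i:\mathbb R^n\to\mathbb R$ is convex in $x_i$, and $S\ne\varnothing$.

Unlike [1], we do not assume continuity in $x_{-i}$. We write $F_i=\partial_{x_i}f_i$ for the components of the game mapping $F$, and

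$$A_i(y)=F_i(y)+\mathrm N_{X_i}(y_i),\qquad A(y)=\textstyle\prod_iA_i(y).$$

Then $S=\mathrm{zer}\,A$. Moreover, $A_i(\cdot,y_{-i})$ is maximally monotone with domain $X_i$.

**Definition 1.** Let $S_i=\{s_i\mid s\in S\}$ and $\Pi=\prod_iS_i$, so that $S\subseteq\Pi\subseteq X$. The equilibria are *interchangeable* if $S=\Pi$.

### B. The network and the augmented operators

**Assumption 2 (Connectivity).** The weight matrix $W\in\mathbb R^{N\times N}$ is symmetric and doubly stochastic, with positive diagonal and connected graph. Its second largest singular value is $\sigma<1$.

Agent $i$ stores a vector $\boldsymbol x_i\in\mathbb R^n$, whose $i$-th block is its strategy $x_i$ and whose other blocks are estimates. Let $\boldsymbol x=\mathrm{col}((\boldsymbol x_i)_i)$, and let $\mathcal R$ be the selection matrix with $\mathcal R\boldsymbol x=x$. Set $L=(I-W)\otimes I_n$, $\boldsymbol F(\boldsymbol x)=\prod_iF_i(\boldsymbol x_i)$ and $\boldsymbol A(\boldsymbol x)=\prod_iA_i(\boldsymbol x_i)$. For $\alpha>0$, the augmented operators are

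$$\mathcal F_\alpha=\alpha\mathcal R^\top\boldsymbol F+L,\qquad \mathcal A_\alpha=\alpha\mathcal R^\top\boldsymbol A+L .$$

Summing the $N$ blocks of the inclusion $0\in\mathcal A_\alpha(\boldsymbol x)$ shows that $\mathrm{zer}\,\mathcal A_\alpha=\{\mathbf 1\otimes s\mid s\in S\}$. We keep the labels of [1] for the next two conditions, stated for a given $\alpha>0$.

**C3.** $\mathcal F_\alpha$ is maximally monotone.

**C4.** $\mathcal F_\alpha$ is restricted monotone with respect to $\mathrm{zer}\,\mathcal A_\alpha$.

Since normal cones are monotone, C4 implies that

$$G_s(\boldsymbol x,u):=\alpha\langle u,x-s\rangle+\langle\boldsymbol x,L\boldsymbol x\rangle\ge0\qquad\forall\boldsymbol x,\ \forall u\in\boldsymbol A(\boldsymbol x),\ \forall s\in S.\tag{1}$$

If $X=\mathbb R^n$ and $F$ is single valued, then (1) is equivalent to C4.

### C. The PPP algorithm and its complexity

**Algorithm 1 (PPP [1], [6]).** For each agent $i$,

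$$\begin{aligned}\tilde{\boldsymbol x}_i^k&=\tfrac12\big(\boldsymbol x_i^k+\textstyle\sum_jw_{i,j}\boldsymbol x_j^k\big),\qquad \boldsymbol x^{k+1}_{i,-i}=\tilde{\boldsymbol x}^k_{i,-i},\\ x_i^{k+1}&=\operatorname*{argmin}_{y\in X_i}\ f_i(y,\tilde{\boldsymbol x}^k_{i,-i})+\tfrac1\alpha\|y-\tilde{\boldsymbol x}^k_{i,i}\|^2 .\end{aligned}$$

This is the proximal-point algorithm for $\mathcal A_\alpha$, preconditioned by $\Phi=2I-L$. Note that $(1-\sigma)I\preceq\Phi\preceq2I$. We measure the error by

$$D(\boldsymbol x)=\tfrac1{\sqrt{2N}}\inf_{s\in S}\|\boldsymbol x-\mathbf 1\otimes s\|_\Phi .$$

The normalization gives $D(\mathbf 1\otimes y)=d(y):=\mathrm{dist}(y,S)$.

**Definition 2.** The *complexity* $T(\varepsilon)\in\mathbb N\cup\{\infty\}$ is the least $k$ such that $D(\boldsymbol x^k)\le\varepsilon$ for all $\boldsymbol x^0\in X^N$ with $D(\boldsymbol x^0)\le1$.

A linear rate $D(\boldsymbol x^k)\le C\lambda^kD(\boldsymbol x^0)$, with $\lambda<1$, gives $T(\varepsilon)=O(\log(1/\varepsilon))$. Assumptions 1 and 2 are in force from now on. Whenever C4 is assumed, it refers to the stepsize used in Algorithm 1, as in [1, Th. 1].

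**Lemma 1.** Under C4, the set $S$ is closed and convex.

## IV. Interchangeability is necessary for fast convergence

**Theorem 1.** Let C4 hold, and suppose that $S\neq\Pi$.

(i) Let $q\in\Pi\setminus S$, $p=\mathrm{proj}_S(q)$, $\eta=\|q-p\|$ and $0<\delta\le\eta$. If $\boldsymbol x^0=\mathbf 1\otimes(p+\frac\delta\eta(q-p))$, then $D(\boldsymbol x^0)=\delta$ and

$$D(\boldsymbol x^k)\ge\delta-\frac{k\delta^2}{2\eta}\qquad\forall k.$$

Consequently, $T(\varepsilon)\ge\eta/(2\varepsilon)$ for all $\varepsilon\le\frac12\min\{1,\eta\}$.

(ii) Suppose also that every $S_i$ has nonempty interior. Then there is a nonempty open set $U\subseteq X$ such that $\liminf_k kD(\boldsymbol x^k)>0$ whenever $\boldsymbol x^0=\mathbf 1\otimes y$ with $y\in U$.

The bound in (i) does not involve the costs, the stepsize or the graph. It holds even for nonsmooth costs, where one might have hoped for finite termination. In (i) the slow initial point depends on the accuracy, while (ii) gives trajectories that remain slow forever.

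**Corollary 1.** Let C4 hold. If $\mathcal A_\alpha$ is metrically subregular at each of its zeros, then $S=\Pi$. In particular, $S=\Pi$ if $F$ is affine and $X$ is polyhedral.

The obstruction comes from C4: without this condition, PPP can be fast when $S\ne\Pi$.

**Example 1.** Let $N=n=2$, $X=\mathbb R^2$ and $f_1=f_2=\frac12(x_1-x_2)^2$, so that $S$ is the diagonal. Let $a_i=\boldsymbol x_{i,1}-\boldsymbol x_{i,2}$. An iteration replaces each $a_i$ with a convex combination of $a_1$ and $a_2$, divided by $1+\alpha/2$. Hence $\boldsymbol F(\boldsymbol x^k)=(a_1^k,-a_2^k)$ decays geometrically, and so does the disagreement between the agents, by (5) below. Thus $T(\varepsilon)=O(\log(1/\varepsilon))$ for every $\alpha>0$. By Theorem 1, C4 fails for every $\alpha>0$.

## V. The best rate for a given equilibrium set

We now fix $W$ and a nonempty compact convex set $S\subset\mathbb R^n$. A pair formed by a game and a stepsize is *admissible for $S$* if it satisfies Assumption 1 and C4, and its equilibrium set is $S$. We ask how small $T$ can be for an admissible pair.

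### A. Two classes of sets

We say that $S$ has an *oblique face* if $\partial S$ contains a convex set $E$ whose projection on $\mathbb R^{n_i}$ has nonempty interior for every $i$. This covers every polytope $S\ne\Pi$ for which $\Pi$ has nonempty interior. Indeed, if $S$ has empty interior, take $E=S$. Otherwise, take a facet whose normal has at least two nonzero blocks; one exists because $S$ is not a product.

We say that $S$ is *rounded* if $S=S_0+B(0,\rho)$, with $S_0$ compact and convex and $\rho>0$. These are the convex bodies with $C^{1,1}$ boundary. Each $p\in\partial S$ then has a unique outer unit normal $\nu(p)$, and we define

$$\kappa(\varepsilon)=1+\max_{p\in\partial S,\ s\in S,\ i}\ \frac{\langle\nu_i(p),p_i-s_i\rangle^2}{\varepsilon+\langle\nu(p),p-s\rangle}.\tag{2}$$

The quantity $\langle\nu(p),p-s\rangle$ is the depth of $s$ below the tangent hyperplane at $p$, and is a sum of one term per agent. The modulus $\kappa$ is large when these terms are large but nearly cancel.

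### B. Matching bounds

The next two theorems are our main result; see Table I.

**Theorem 2 (Lower bounds).** There are $c,\varepsilon_0>0$, depending only on $S$ and $W$, such that every admissible pair satisfies, for all $\varepsilon\le\varepsilon_0$:

(i) $T(\varepsilon)\ge c/\varepsilon^2$, if $S$ has an oblique face;

(ii) $T(\varepsilon)\ge c\,\kappa(\varepsilon)/\varepsilon$, if $S$ is rounded.

**Theorem 3 (Constructions).** In each case below there is a game, with $X=\mathbb R^n$ and a common convex cost with Lipschitz gradient, that is admissible for $S$ for all sufficiently small $\alpha>0$. For each such $\alpha$, it satisfies:

(i) $T(\varepsilon)=O(1/\varepsilon^2)$, for any nonempty compact convex $S$;

(ii) $T(\varepsilon)=O(\kappa(\varepsilon)/\varepsilon)$, if $S$ is rounded;

(iii) $T(\varepsilon)=O(\log(1/\varepsilon))$, if $S=\Pi$.

| Compact convex set $S$ | Every admissible pair | Some admissible pair |
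|---|---|---|
| Product | – | $O(\log(1/\varepsilon))$ |
| Not a product | $\Omega(1/\varepsilon)$ | $O(1/\varepsilon^2)$ |
| Euclidean ball | $\Omega(1/\varepsilon)$ | $O(1/\varepsilon)$ |
| Rounded | $\Omega(\kappa(\varepsilon)/\varepsilon)$ | $O(\kappa(\varepsilon)/\varepsilon)$ |
| With an oblique face | $\Omega(1/\varepsilon^2)$ | $O(1/\varepsilon^2)$ |

*Table I. Complexity of Algorithm 1 under C4.*

**Example 2.** For the unit ball, $\|p-s\|^2\le2\langle\nu(p),p-s\rangle$, hence $\kappa\le3$. The order $1/\varepsilon$ in Theorem 1 is therefore attained, for any number of agents and any network.

**Example 3.** Let $N=n=2$, $\mu\ge2$ and

$$S=\{x\mid |x_1+x_2|^\mu+|x_1-x_2|^\mu\le1\}.$$

The boundary is $C^2$, so $S$ is rounded. Clarkson's inequality gives $\langle\nu(p),p-s\rangle\ge c\|p-s\|^\mu$, hence $\kappa(\varepsilon)=O(\varepsilon^{2/\mu-1})$. Conversely, for $\varepsilon<1$, take $i=2$ and $p=(\frac12,\frac12)$, and define $s$ by $s_1-s_2=\varepsilon^{1/\mu}$, $s_1+s_2=(1-\varepsilon)^{1/\mu}$. This gives $\kappa(\varepsilon)\ge\varepsilon^{2/\mu-1}/16$.

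The best complexity is thus of order $\varepsilon^{-(2-2/\mu)}$, and every exponent in $[1,2)$ occurs. The limit set $\{x\mid|x_1|+|x_2|\le1\}$ has an oblique face, and its exponent is $2$.

**Remark 1.** Theorem 2 rests on a property of the game itself. For example, Lemma 2 in the Appendix shows that C4 forces $\|u\|=O(\|y-m\|^3)$ for all $u\in A(y)$, near any relative interior point $m$ of an oblique face. No continuity or monotonicity of $F$ is assumed.

## VI. Monotone augmented operators

By Theorem 3, every nonempty compact convex set is an equilibrium set under C4. Condition C3 is much more rigid.

**Theorem 4.** Let $\mathcal F_\alpha$ be monotone for some $\alpha>0$, as under C3. Then:

(i) For all $p\in S$, $q\in\Pi$, all $i$ and all $z\in\mathbb R^{n-n_i}$,

$$A_i(\cdot,z+q_{-i}-p_{-i})=A_i(\cdot,z).$$

In particular, $S=\Pi$.

(ii) For all $i$, the function $x\mapsto f_i(x_i,x_{-i})-f_i(0,x_{-i})$ is locally Lipschitz on $\mathbb R^n$.

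By (i), if an agent has two equilibrium strategies, switching between them has no effect on the best responses of the others, even away from equilibrium. This complements [1, Props. 2–3], which show that analogous conditions on $\mathcal R^\top\boldsymbol F$ are restrictive when $F$ is continuous. By (ii), any discontinuity of $f_i$ lies in the term $f_i(0,x_{-i})$, which affects neither the equilibria nor Algorithm 1.

## VII. Conclusion and outlook

The convergence theorem of [1] can be upgraded to a uniform linear rate only for games with interchangeable equilibria. For the other games it covers, the complexity is at least of order $1/\varepsilon$, and this order is attained.

We determined the best order for rounded sets and for sets with an oblique face. For the remaining compact convex sets that are not products, our results only place it between $1/\varepsilon$ and $1/\varepsilon^2$. The lower bounds do not cover other algorithms, or stepsizes that violate C4. Example 1 shows that linear rates with non-interchangeable equilibria do occur; a general analysis of them will need a different condition.

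## Appendix

### 1) Basic relations and proof of Lemma 1

Let $\bar x=\frac1N\sum_i\boldsymbol x_i$ be the average and $e=\|\boldsymbol x-\mathbf 1\otimes\bar x\|$ the disagreement. Since

$$\|\boldsymbol x-\mathbf 1\otimes s\|_\Phi^2=2N\|\bar x-s\|^2+\|\boldsymbol x-\mathbf 1\otimes\bar x\|_\Phi^2,$$

we have

$$d(\bar x)^2\le D(\boldsymbol x)^2\le d(\bar x)^2+e^2.\tag{3}$$

The optimality conditions in Algorithm 1 read

$$2\boldsymbol x^{k+1}=\Phi\boldsymbol x^k-\alpha\mathcal R^\top u^{k+1},\qquad u^{k+1}\in\boldsymbol A(\boldsymbol x^{k+1}).\tag{4}$$

With $\theta=(1+\sigma)/2<1$, it follows that

$$\bar x^{k+1}=\bar x^k-\tfrac\alpha{2N}u^{k+1},\qquad e_{k+1}\le\theta e_k+\tfrac\alpha2\|u^{k+1}\|.\tag{5}$$

Moreover, (4) gives $\Phi(\boldsymbol x^k-\boldsymbol x^{k+1})=\alpha\mathcal R^\top u^{k+1}+L\boldsymbol x^{k+1}$. Expanding the square, as in the analysis of [7], yields for all $s\in S$

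$$\|\boldsymbol x^k-\mathbf 1\otimes s\|_\Phi^2=\|\boldsymbol x^{k+1}-\mathbf 1\otimes s\|_\Phi^2+\|\boldsymbol x^{k+1}-\boldsymbol x^k\|_\Phi^2+2G_s(\boldsymbol x^{k+1},u^{k+1}).\tag{6}$$

Under C4, the iteration map is therefore quasi-nonexpansive in $\|\cdot\|_\Phi$, with fixed-point set $\mathrm{zer}\,\mathcal A_\alpha$. An everywhere defined quasi-nonexpansive map has a closed convex fixed-point set [16, Ch. 4]. This proves Lemma 1. ∎

We record three consequences of (1). Give agent $i$ the vector $y$, and all other agents the vector $y'$. Then $\langle\boldsymbol x,L\boldsymbol x\rangle=(1-w_{i,i})\|y-y'\|^2$. Hence, for $u_i\in A_i(y)$, $u_j'\in A_j(y')$ and $s\in S$,

$$\langle u_i,y_i-s_i\rangle+\sum_{j\ne i}\langle u_j',y_j'-s_j\rangle+\tfrac1\alpha\|y-y'\|^2\ge0.\tag{7}$$

Taking $y'=y$ gives

$$\langle u,y-s\rangle\ge0\qquad\forall u\in A(y),\ \forall s\in S.\tag{8}$$

Given $p\in S$ and $q\in\Pi$, take instead $y'=p$, $u'=0$, and an equilibrium $s$ with $s_i=q_i$. This gives

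$$\alpha\langle u_i,q_i-y_i\rangle\le\|y-p\|^2\qquad\forall u_i\in A_i(y).\tag{9}$$

### 2) Proof of Theorem 1

Let $p\in S$ and $q\in\Pi$. Sum (9) over $i$, with $y=\boldsymbol x_i^{k+1}$, and use $I=\frac12(\Phi+L)$:

$$\alpha\langle u^{k+1},q-x^{k+1}\rangle\le\tfrac12\|\boldsymbol x^{k+1}-\mathbf 1\otimes p\|_\Phi^2+\tfrac12\langle\boldsymbol x^{k+1},L\boldsymbol x^{k+1}\rangle .$$

Add $\alpha\langle u^{k+1},x^{k+1}-p\rangle$ to both sides. The right side is then at most $\frac12\|\boldsymbol x^{k+1}-\mathbf 1\otimes p\|_\Phi^2+G_p(\boldsymbol x^{k+1},u^{k+1})$. By (6),

$$\alpha\langle u^{k+1},q-p\rangle\le\tfrac12\|\boldsymbol x^k-\mathbf 1\otimes p\|_\Phi^2.\tag{10}$$

(i) Let $\nu=(q-p)/\eta\in\mathrm N_S(p)$. The point $p+\delta\nu$ belongs to $X$ by convexity, and has distance $\delta$ from $S$. By (1) and (6), the right side of (10) never exceeds its initial value $N\delta^2$. So (5) gives $\langle\nu,\bar x^k-\bar x^{k+1}\rangle\le\delta^2/(2\eta)$. Therefore

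$$D(\boldsymbol x^k)\ge d(\bar x^k)\ge\langle\nu,\bar x^k-p\rangle\ge\delta-k\delta^2/(2\eta).$$

The bound on $T$ follows by choosing $\delta=2\varepsilon$.

(ii) The open convex set $\mathrm{int}\,\Pi$ contains the relative interior of $S$. It is not contained in $S$, because $S$ is closed and $S\ne\Pi$. Hence it contains a point $b\in\partial S$. Choose $\eta'>0$ with $B(b,2\eta')\subseteq\Pi$, and set

$$r=\frac{(1-\theta)\eta'}{N+1},\qquad U=\{y\notin S\mid\|y-b\|<r\}.$$

Start from $\mathbf 1\otimes y$ with $y\in U$, and let $d_k=d(\bar x^k)$. By (6), $\|\bar x^k-b\|<r$ for all $k$. Thus $d_k<r$, and $p=\mathrm{proj}_S(\bar x^k)$ satisfies $B(p,\eta')\subseteq\Pi$. Maximizing (10) over $q$ in this ball gives $\alpha\eta'\|u^{k+1}\|\le ND(\boldsymbol x^k)^2$.

Suppose that $e_k\le d_k$, which is true for $k=0$. By (3), (5) and the choice of $r$,

$$e_{k+1}\le\theta d_k+Nd_k^2/\eta'\le d_k-d_k^2/\eta'\le d_{k+1}.$$

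By induction, these inequalities hold for all $k$. Since $d_k\le\eta'/2$, the last one implies $1/d_{k+1}\le1/d_k+2/\eta'$. Hence $D(\boldsymbol x^k)\ge(1/d_0+2k/\eta')^{-1}$. ∎

### 3) Proof of Corollary 1

Suppose that $S\ne\Pi$, and take the trajectory of Theorem 1(i) with $\delta=\eta/K$, for a large integer $K$. Then $D(\boldsymbol x^K)\ge\delta/2$.

By (6), this trajectory stays in the neighborhood of $\mathbf 1\otimes p$ where subregularity holds. Since $\Phi(\boldsymbol x^k-\boldsymbol x^{k+1})\in\mathcal A_\alpha(\boldsymbol x^{k+1})$, we get $D(\boldsymbol x^{k+1})\le C\|\boldsymbol x^{k+1}-\boldsymbol x^k\|_\Phi$. Then (6), with $s=\mathrm{proj}_S(\bar x^k)$, gives $(1+c)D(\boldsymbol x^{k+1})^2\le D(\boldsymbol x^k)^2$, with $c$ independent of $K$. For large $K$ this contradicts $D(\boldsymbol x^K)\ge\delta/2$.

If $F$ is affine and $X$ is polyhedral, the graph of $\mathcal A_\alpha$ is a finite union of polyhedra, so [17] applies. ∎

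### 4) Proof of Theorem 2

We first prove an auxiliary result. Let $\beta=3\sqrt{2N/(1-\sigma)}$.

**Lemma 2.** Let C4 hold, $m\in S$, $r>0$ and $\gamma\ge4r$. Suppose that, for every $y\in B(m,r)$ and $u\in A(y)$, there are an agent $i$ and a vector $w\in\mathbb R^n$ with

$$m\pm w\in S,\qquad|\langle u_i,w_i\rangle|\ge\gamma\|u\|.\tag{11}$$

Then $\alpha\|u\|\le16r^3/\gamma^2$ for all such $y$ and $u$. If moreover $r=\beta\varepsilon$, $\varepsilon\le\frac12$ and $\mathrm{dist}(m,\partial S)\le\varepsilon$, then

$$T(\varepsilon)\ge\frac{\gamma^2}{8\beta^3\varepsilon^2}.$$

*Proof.* Let $m\pm w\in S$, $u\in A(y)$ and $u'\in A(y')$. Write (7) with $s=m-w$. Write it again with $s=m+w$ and the roles of $(y,u)$ and $(y',u')$ exchanged. The sum is

$$2\langle u_i'-u_i,w_i\rangle\le\langle u,y-m-w\rangle+\langle u',y'-m+w\rangle+\tfrac2\alpha\|y-y'\|^2.$$

By (8), $|\langle u,w\rangle|\le\langle u,y-m\rangle$, and likewise for $(y',u')$. Since $w$ can be replaced by $-w$, we obtain

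$$|\langle u_i'-u_i,w_i\rangle|\le\langle u,y-m\rangle+\langle u',y'-m\rangle+\tfrac1\alpha\|y-y'\|^2.\tag{12}$$

Now fix $y\in B(m,r)$ and $u\in A(y)$, so that $y\in X$. Let $K=\lfloor\gamma/(4r)\rfloor\ge\gamma/(8r)$. For $l=0,\dots,K$, choose $u^l\in A(m+\frac lK(y-m))$, with $u^0=0$ and $u^K=u$. Let $M=\max_l\|u^l\|$, and take $i,w$ as in (11) for a maximizing index. Summing (12) over consecutive points up to this index gives

$$\gamma M\le K\Big(2rM+\frac{r^2}{\alpha K^2}\Big)\le\frac{\gamma M}2+\frac{8r^3}{\alpha\gamma}.$$

This proves the first claim. It also shows that $B(m,r)\subseteq X$, because $m\in X$ and $A(y)$ is unbounded at every $y\in\partial X$.

For the second claim, take $b\in\partial S$ with $\|b-m\|\le\varepsilon$, and a unit vector $\nu\in\mathrm N_S(b)$. Start from $\boldsymbol x^0=\mathbf 1\otimes(b+2\varepsilon\nu)\in X^N$, so that $D(\boldsymbol x^0)=2\varepsilon\le1$. By (6),

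$$\sqrt{1-\sigma}\,\|\boldsymbol x^k-\mathbf 1\otimes m\|\le\|\boldsymbol x^0-\mathbf 1\otimes m\|_\Phi\le3\varepsilon\sqrt{2N},$$

so every $\boldsymbol x_i^k$ lies in $B(m,r)\subseteq X$. Each $u_i^k$ is thus a block of an element of $A(\boldsymbol x_i^k)$, and $\alpha\|u^k\|\le16Nr^3/\gamma^2$. By (5), the average moves by at most $8r^3/\gamma^2$ per iteration. By (3), it must move by at least $\varepsilon$ before $D(\boldsymbol x^k)\le\varepsilon$. ∎

*Proof of (i).* Let $m$ be a relative interior point of $E\subseteq\partial S$. The set $\{w\mid m\pm w\in E\}$ is a neighborhood of $0$ in $\mathrm{span}(E-m)$, and this subspace projects onto each $\mathbb R^{n_i}$. So there is $\gamma>0$ such that each projection of the set contains $B(0,\gamma\sqrt N)$. Given $u$, choose $i$ with $\|u_i\|\ge\|u\|/\sqrt N$. Then (11) holds for a suitable $w$. Lemma 2 applies for all $\varepsilon\le\min\{\frac12,\gamma/(4\beta)\}$.

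*Proof of (ii).* Fix $\varepsilon\le\frac12$, and let $p,s,i$ attain the maximum in (2). Write $\kappa=\kappa(\varepsilon)$, $\nu=\nu(p)$, $v=s-p$ and $\Delta=\mathrm{diam}\,S$. Set $t=\varepsilon+\langle\nu,p-s\rangle$. Then

$$\varepsilon\le t\le1+\Delta,\qquad|\langle\nu_i,v_i\rangle|=\sqrt{(\kappa-1)t}.$$

*Step 1: a chord close to the boundary.* We subdivide the chord $[p,s]$, in the spirit of the scaling estimates for moduli of convexity in [18]. The function

$$g(\lambda)=\max\{a\mid p+\lambda v+a\nu\in S\}$$

is concave on $[0,1]$, with values in $[0,t]$. Let $J=\lceil\sqrt{t/\varepsilon}\,\rceil\le2\sqrt{t/\varepsilon}$. For $j=0,\dots,3J$, let $\lambda_j=j/(3J)$ and $b_j=p+\lambda_jv+g(\lambda_j)\nu\in\partial S$.

The increments $a_j=g(\lambda_j)-g(\lambda_{j-1})$ are nonincreasing. Comparison with the sums of the first $J$ and of the last $J$ increments gives $a_J\le t/J$ and $a_{2J+1}\ge-t/J$. Hence there is $j\in\{J,\dots,2J\}$ with

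$$0\le a_j-a_{j+1}\le2t/J^2\le2\varepsilon,\qquad|a_j|,|a_{j+1}|\le t/J.$$

Let $m=\frac12(b_{j+1}+b_{j-1})$ and $w=\frac12(b_{j+1}-b_{j-1})$. Then

$$m\pm w\in S,\qquad\|b_j-m\|\le\varepsilon,\qquad\|3Jw-v\|\le3t,\qquad\langle\nu,p-m\rangle\le t.$$

*Step 2: the direction of $u$.* Write $m=s_0+\rho\omega$, with $s_0\in S_0$ and $\|\omega\|\le1$. Suppose that a unit vector $\xi$ satisfies $\langle\xi,s'-m\rangle\le\tau$ for all $s'\in S$. Choosing $s'=s_0+\rho\xi$ gives

$$\|\xi-\omega\|^2\le2-2\langle\xi,\omega\rangle\le2\tau/\rho.$$

This applies to $\xi=\nu$, with $\tau=t$. By (8), it also applies to $\xi=u/\|u\|$, with $\tau=\beta\varepsilon\le\beta t$, whenever $0\ne u\in A(y)$ and $y\in B(m,\beta\varepsilon)$. For this second vector we thus have $\|\xi-\nu\|\le C\sqrt t$, and

$$3J|\langle\xi_i,w_i\rangle|\ge|\langle\nu_i,v_i\rangle|-C\Delta\sqrt t-3t\ge(\sqrt{\kappa-1}-C_1)\sqrt t,$$

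where $C_1$ depends only on $S$ and $W$.

*Step 3: conclusion.* Choose $\kappa_0$ so that $\sqrt{a-1}-C_1\ge\sqrt a/2$ for all $a\ge\kappa_0$. If $\kappa\ge\kappa_0$, then (11) holds with $\gamma=\sqrt{\kappa\varepsilon}/12$. For $\varepsilon\le(48\beta)^{-2}$ we have $\gamma\ge4\beta\varepsilon$, and Lemma 2 gives $T(\varepsilon)\ge\kappa/(1152\beta^3\varepsilon)$.

If $\kappa<\kappa_0$, we use Theorem 1. A product of $N\ge2$ compact convex sets has a boundary point with two independent normals, so a rounded set is not a product. Hence $T(\varepsilon)\ge\eta/(2\varepsilon)\ge\eta\kappa/(2\kappa_0\varepsilon)$ for $\varepsilon\le\frac12\min\{1,\eta\}$, where $\eta$ depends only on $S$. ∎

### 5) Proof of Theorem 3

We treat (i) and (ii) together. Let $\Delta=\mathrm{diam}\,S$.

*Step 1: the game.* For $t>0$, set $\chi(t)=1+\Delta^2/t$ in case (i), and $\chi(t)=\kappa(t)$ in case (ii). In both cases $\chi\ge1$ is nonincreasing and $t\chi(t)$ is nondecreasing. Define

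$$h(t)=\frac t{t+\chi(t)},\qquad h(0)=0.$$

Then $h$ is continuous and nondecreasing, and $h(t)/t^2$ is nonincreasing. Moreover, $h(t)\le\min\{1,t\}$ and $h(t)\chi(t)\le t$. Give all agents the cost

$$f_i(y)=\int_0^{d(y)}t\,h(t)\,\mathrm dt.$$

It is convex, with gradient $F(y)=h(d(y))(y-\mathrm{proj}_S(y))$. The equilibrium set is therefore $S$.

If $0\le a\le b$ and $b>0$, then $(h(b)-h(a))a\le h(b)(1-a^2/b^2)a\le2h(b)(b-a)$. Since $d$ and $\mathrm{Id}-\mathrm{proj}_S$ are $1$-Lipschitz, it follows that

$$\|F(y)-F(z)\|\le3\,h(\max\{d(y),d(z)\})\,\|y-z\|.\tag{13}$$

In particular, $F$ is $3$-Lipschitz.

*Step 2: condition C4.* Fix $\boldsymbol x$ and $s\in S$. Write $z=\bar x$, $p=\mathrm{proj}_S(z)$, $d=d(z)$, $u=\boldsymbol F(\boldsymbol x)$, $H=h(d+e)$ and

$$Q=\langle F(z),z-s\rangle\ge h(d)d^2\ge\|F(z)\|^2.$$

If $e\le d$, then $H\le4h(d)$. Otherwise $H\le\min\{1,2e\}$. Thus

$$H\le4h(d)+2e,\qquad H(d+e)\le8\sqrt Q+2e,\qquad H(d+e)^2\le16h(d)d^2+4e^2.\tag{14}$$

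We have $\|x-z\|\le e$, and (13) gives $\|u-F(z)\|\le3He$. Consider the identity

$$\langle u,x-s\rangle-Q=\langle F(z),x-z\rangle+\langle u-F(z),x-p\rangle+\langle u-F(z),p-s\rangle.$$

We claim that each term on the right has absolute value at most $Ce(\sqrt Q+e)$. The first is bounded by $e\sqrt Q$. The second is bounded by $3eH(d+e)$, so (14) applies. It remains to bound the third.

In case (i), it is bounded by $3eH\Delta$. For $d>0$ we have $h(d)^2\Delta^2\le h(d)^2\chi(d)d\le Q$. Hence $H\Delta\le4\sqrt Q+2\Delta e$ by (14), and this also holds for $d=0$.

In case (ii), extend the normal field to $\mathbb R^n$ by

$$\nu(y)=\mathrm{proj}_{B(0,1)}\big((y-\mathrm{proj}_{S_0}(y))/\rho\big).$$

This map is $1/\rho$-Lipschitz. For $y\notin S$ it satisfies $\nu(y)=\nu(\mathrm{proj}_S(y))=(y-\mathrm{proj}_S(y))/d(y)$. Thus $F=\|F\|\nu$ everywhere, and

$$F(\boldsymbol x_i)-F(z)=\big(\|F(\boldsymbol x_i)\|-\|F(z)\|\big)\nu(z)+\|F(\boldsymbol x_i)\|\big(\nu(\boldsymbol x_i)-\nu(z)\big).$$

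Let $\zeta_i=|\langle\nu_i(z),p_i-s_i\rangle|\le\Delta$. Using (13) and $\|F(\boldsymbol x_i)\|\le H(d+e)$, we get

$$|\langle u_i-F_i(z),p_i-s_i\rangle|\le3eH\zeta_i+eH(d+e)\Delta/\rho.$$

For $d>0$, definition (2) gives

$$h(d)^2\zeta_i^2\le h(d)^2\kappa(d)\big(d+\langle\nu(p),p-s\rangle\big)\le h(d)\,d\,\big(d+\langle\nu(p),p-s\rangle\big)=Q.$$

Hence $H\zeta_i\le4\sqrt Q+2\Delta e$, also for $d=0$. Summing over $i$ and using (14) proves the claim.

By Young's inequality, there is $C_0>0$, depending only on $S$ and $N$, such that $\langle u,x-s\rangle\ge Q/2-C_0e^2$. Recall that $\langle\boldsymbol x,L\boldsymbol x\rangle\ge(1-\sigma)e^2$. For $\alpha\le(1-\sigma)/(2C_0)$, we obtain

$$G_s(\boldsymbol x,u)\ge\tfrac\alpha2h(d)d^2+\tfrac{1-\sigma}2e^2\ge c\,h(D(\boldsymbol x))\,D(\boldsymbol x)^2,\tag{15}$$

where the last step uses $D(\boldsymbol x)\le d+e$ and (14). Therefore C4 holds.

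*Step 3: the rate.* This step is the usual passage from a growth condition to a rate [12], [13]. Let $D_k=D(\boldsymbol x^k)$. By (15) and (6), with $s=\mathrm{proj}_S(\bar x^k)$,

$$\big(1+c\,h(D_{k+1})\big)D_{k+1}^2\le D_k^2.$$

So at most $C/h(t)$ iterations lead from $D_k\le2t$ to $D_k\le t$. For $\varepsilon\le t\le1$, we have $1/h(t)=1+\chi(t)/t\le2\chi(\varepsilon)/t$. Summing over $t=2^j\varepsilon<1$, $j\ge0$, gives $T(\varepsilon)\le C\chi(\varepsilon)/\varepsilon$. This proves (i) and (ii).

*Proof of (iii).* Take $f_i(y)=\frac12d(y)^2$. Since $S$ is a product, $F_i(y)=y_i-\mathrm{proj}_{S_i}(y_i)$, and $\boldsymbol F(\boldsymbol x)=F(x)$. Using $D(\boldsymbol x)\le d(x)+2e$, we get

$$G_s(\boldsymbol x,F(x))\ge\alpha\,d(x)^2+(1-\sigma)e^2\ge cD(\boldsymbol x)^2.$$

Hence C4 holds, and (6) gives a linear rate. ∎

### 6) Proof of Theorem 4

(i) The operator $\mathcal A_\alpha$ is monotone and C4 holds, so (9) is available. Let $v=q-p$. Take $a\in A_i(y)$ and $a'\in A_i(y+w)$, where $y_{-i}=z$, $w_{-i}=v_{-i}$, and $y_i$ and $y_i+w_i$ are arbitrary points of $X_i$.

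Fix an integer $K\ge2$. For $j\ne i$, the $j$-th block of $p+w/K$ lies in $[p_j,q_j]\subseteq X_j$, so we can choose $u_j\in A_j(p+w/K)$. By (9), $\alpha(1-\frac1K)\langle u_j,v_j\rangle\le\|w\|^2/K^2$. Hence

$$\alpha\langle u_j,v_j\rangle\le2\|w\|^2/K^2.$$

For $l=0,\dots,K$, choose $a^l\in A_i(y+lw/K)$, with $a^0=a$ and $a^K=a'$. Consider the estimate vector with block $y+lw/K$ for agent $i$ and block $p$ for the others. Compare it with its translate by $\mathbf 1\otimes w/K\in\ker L$. Since $0\in A_j(p)$, monotonicity of $\mathcal A_\alpha$ gives

$$\langle a^{l+1}-a^l,w_i\rangle+\sum_{j\ne i}\langle u_j,v_j\rangle\ge0.$$

Summing over $l<K$ yields $\langle a'-a,w_i\rangle\ge-2N\|w\|^2/(\alpha K)$. Letting $K\to\infty$, we conclude that $\langle a'-a,w_i\rangle\ge0$.

Thus the union of the graphs of $A_i(\cdot,z)$ and $A_i(\cdot,z+v_{-i})$ is monotone. Both operators are maximally monotone, so they coincide. Finally, given $q\in\Pi$ and $i$, choose $p\in S$ with $p_i=q_i$. Then $0\in A_i(p)=A_i(q)$. As $i$ is arbitrary, $q\in S$.

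(ii) Apply monotonicity of $\mathcal F_\alpha$ to two estimate vectors that differ only in the block of agent $i$. For $a\in F_i(y)$ and $a'\in F_i(y')$, this gives

$$\alpha\langle a-a',y_i-y_i'\rangle\ge-\|y-y'\|^2.\tag{16}$$

For $a\ne0$, the choice $y'=(y_i+a/\|a\|,0)$ yields $\alpha\|a\|\le\alpha\|a'\|+1+\|y_{-i}\|^2$. The subgradients of the finite convex function $f_i(\cdot,0)$ are bounded on bounded sets, so $F_i$ is bounded on bounded sets too. Hence, on any bounded set, $f_i$ is Lipschitz in $x_i$, uniformly in $x_{-i}$.

Now let $\xi\in\mathbb R^{n_i}$ be a unit vector, and let $\tau\ge0$ and $z\ne\hat z$ range over bounded sets. Put $\delta=\|z-\hat z\|$, $\psi(t)=f_i(t\xi,z)$ and $\hat\psi(t)=f_i(t\xi,\hat z)$. Both functions are convex and $M$-Lipschitz on $[0,\tau+\delta]$, with a uniform constant $M$. By (16), $\hat\psi'(t)\le\psi'(t+\delta)+2\delta/\alpha$ for almost all $t$. Integrating over $[0,\tau]$,

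$$\hat\psi(\tau)-\hat\psi(0)\le\psi(\tau+\delta)-\psi(\delta)+2\delta\tau/\alpha\le\psi(\tau)-\psi(0)+2(M+\tau/\alpha)\delta.$$

The same inequality holds with $z$ and $\hat z$ exchanged. So $f_i(x_i,x_{-i})-f_i(0,x_{-i})$ is also Lipschitz in $x_{-i}$, uniformly on bounded sets. ∎
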